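# Cross variables for several networks: a classification of fused penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Li, Liu and Chen estimate a differential network by alternating minimization in the sum and the difference of two precision matrices. These cross variables make the fused penalty separable. We ask when cross variables exist for $K$ networks, with an arbitrary norm applied to an arbitrary list of contrasts. We show that minimization along linear combinations of the networks can avoid all false stopping points if and only if the penalty is separable in finitely many, possibly redundant, cross variables, and we determine all such penalties. When all pairs of networks are fused, every norm works for $K=2$, exactly the Hanner norms work for $K=3$, and only the $\ell_1$ norm, in some basis, works for $K\ge4$. The smallest system then has $2^{K-1}$ variables. For the group lasso, every finite block scheme without false stopping points must update all $K-1$ differences at once. We also prove linear convergence whenever cross variables exist, and find the sharp rate of the original two-network algorithm.

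**MSC 2020 subject classifications:** 62H22, 65K10, 52A21.

**Keywords and phrases:** Differential network, fused D-trace loss, cross variables, alternating minimization, Hanner polytope.

## 1. Introduction

A Gaussian graphical model represents a gene network by a precision matrix, and a change of the network by the difference of two such matrices. Many studies compare more than two conditions, such as several tissues or tumour subtypes. The usual estimators then add one loss for each condition and penalize the differences.

Danaher, Wang and Witten [3] penalized all pairwise differences in the $\ell_1$ norm, and Yang et al. [21] penalized consecutive differences. Mohan et al. [14], Gibberd and Nelson [6] and Tugnait [18] used group norms, which suit changes that involve many edges together. Zhang and Zou [23] replaced the likelihood by the quadratic D-trace loss, and Yuan et al. [22] adapted that loss to differential networks.

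Wu et al. [20] added the D-trace losses of two networks $\Theta_X,\Theta_Y$. They observed that alternating minimization in these two matrices can stop at a point that is not optimal. Their remedy was to use the *cross variables* $S=(\Theta_Y+\Theta_X)/2$ and $\Delta=(\Theta_Y-\Theta_X)/2$, named after the diagonals of a parallelogram. The penalty then involves $\Delta$ alone, and every step is a problem for one matrix.

We ask when this device exists for more than two networks. The answer depends both on the graph of fused pairs and on the norm. Theorem 1, which also covers contrasts that do not come from a graph, gives the following classification.

| Longest cycle of the fusion graph | Norms for which cross variables exist |
|---|---|
| no cycle | all norms |
| length 3 | Hanner norms, that is, iterated $\ell_1$- and $\ell_\infty$-sums |
| length 4 or more | the $\ell_1$ norm in some basis |

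In every other case there is an open set of data on which the pooled estimate is not optimal, yet cannot be improved along any single linear combination of the networks.

Several earlier results are close to this question. Tseng [17] proved that separability suffices for block coordinate descent, and Friedman et al. [5] showed how the method stalls for the fused lasso. For scalar unknowns, the elementary vectors of Rockafellar [16] and Graver [7] provide enough descent directions, and Elad, Milanfar and Rubinstein [4] gave the corresponding separable form. Applied entry by entry, these results give existence for the lasso. In the continuum, Bredies, Iglesias and Walter [2] showed that extreme points of vectorial total variation take two values when the domain or target is one-dimensional or the components are penalized separately. They gave counterexamples for some other norms.

In Banach space theory, Grothendieck [8] characterized $L_1$ by a related property required of all isometric embeddings at once. Lima [12] linked norm-additive decompositions to intersections of balls, which in our language concerns a single cycle. We use that link and the intersection theorems of Hanner [9], Lindenstrauss [13] and Hansen and Lima [10]. To our knowledge, the necessity of separability, the classification for every fixed list of contrasts, and the bounds on block size and on adaptive schemes are new.

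Section 2 sets up the problem and the algorithm. Section 3 contains the main results, Section 4 gives examples, and Section 5 discusses their scope. Two longer proofs are in the Appendix.

## 2. Methods

### 2.1. Fused D-trace loss for $K$ networks

Let $\mathbb S$ be the space of real symmetric $p\times p$ matrices with the trace inner product, and let $N$ be a norm on $\mathbb S$. For $\Theta=(\Theta_1,\dots,\Theta_K)\in\mathbb S^K$, $d,v\in\mathbb R^K$ and $M\in\mathbb S$, write

$$\Theta(d)=\sum_k d_k\Theta_k,\qquad v\otimes M=(v_1M,\dots,v_KM).$$

Let $D$ be a matrix with nonzero rows $d^1,\dots,d^m\in\mathbb R^K$ and $D\mathbf 1=0$. Given $A_1,\dots,A_K\succ0$ and $\lambda>0$, we minimize $F=f+\lambda P$, where

$$f(\Theta)=\sum_{k=1}^K\Big\{\tfrac12\operatorname{tr}(\Theta_k^2A_k)-\operatorname{tr}\Theta_k\Big\},\qquad P(\Theta)=\sum_{j=1}^mN\big(\Theta(d^j)\big).\tag{1}$$

The minimizer $\hat\Theta$ exists and is unique. The quadratic part of $f$ is half of $\|\Theta\|_A^2:=\sum_k\operatorname{tr}(\Theta_k^2A_k)$.

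The loss of [20] is the case $K=2$, $D=(-\frac12,\frac12)$, $A_k=\hat\Sigma_k+\frac\rho2I$, with $N$ the entrywise norm $\|\cdot\|_1$. A connected *fusion graph* with positive weights gives one row $w_{kl}(e_k-e_l)$ for each edge. The complete graph gives the *all-pairs penalty*.

Put $\mathcal Z=\{P=0\}=\ker D\otimes\mathbb S$. We call the minimizer of $f$ on $\mathcal Z$ the *null estimate*. For a fusion graph it is the pooled estimate $\mathbf 1\otimes(K^{-1}\sum_kA_k)^{-1}$.

### 2.2. Cross variables and traps

For any finite decomposition $\Theta=\sum_bv^b\otimes M_b$, the triangle inequality gives

$$P(\Theta)\le\sum_b\|Dv^b\|_1N(M_b).\tag{2}$$

Call the decomposition *tight* if equality holds. Since (2) is a sum of one inequality for each row, tightness means that

$$N\big(\Theta(d^j)\big)=\sum_b|\langle d^j,v^b\rangle|\,N(M_b)\quad\text{for every }j.\tag{3}$$

**Definition 1.** Vectors $v^1,\dots,v^B$ form a *system of cross directions* if every $\Theta$ has a tight decomposition along them. The coefficients $M_b$ are the *cross variables*.

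For such a system, minimizing $F$ is equivalent to minimizing

$$\tilde F(M_1,\dots,M_B)=f\Big(\sum_bv^b\otimes M_b\Big)+\lambda\sum_b\|Dv^b\|_1N(M_b),\tag{4}$$

whose penalty is separable.

**Definition 2.** Let $\mathcal V$ be a family of subspaces of $\mathbb R^K$, called *blocks*. A *trap* is a point $\Theta\ne\hat\Theta$ that minimizes $F$ on $\Theta+V\otimes\mathbb S$ for every $V\in\mathcal V$. The family is *trap-free* if it has no trap for any $A_1,\dots,A_K\succ0$ and $\lambda>0$.

When $V$ is a line, the update involves one matrix.

There is a natural candidate for a system of cross directions. The function $\|Dv\|_1$ is a norm on $\mathbb R^K/\ker D$, and its unit ball is a polytope. Let $\beta(D)$ be the number of antipodal pairs of vertices. We fix a *standard system*, consisting of a basis of $\ker D$ and one vector along each such pair.

A vector $u\notin\ker D$ points to a vertex exactly when

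$$\operatorname{supp}(Dv)\subseteq\operatorname{supp}(Du)\quad\text{implies}\quad v\in\mathbb Ru+\ker D.\tag{5}$$

Indeed, the norm is affine near $u$ in any direction $v$ with this support, and the summands of any norm-additive splitting of $u$ have this support.

For a fusion graph, (5) selects the indicators of sets $U$ such that $U$ and its complement are nonempty and connected. The standard system thus has $K$ members for a tree and $1+K(K-1)/2$ for a cycle. For the complete graph we may take the $2^{K-1}$ vectors of $\{\pm1\}^K$ modulo sign. These are the long diagonals of a parallelepiped.

### 2.3. Minimization algorithm

**Algorithm 1.** Suppose the standard system is a system of cross directions. Starting from any $\Theta^{(0)}$, repeat the following steps.

1. Compute a tight decomposition $\Theta^{(t)}=\sum_bv^b\otimes M_b$.
2. Draw $b$ uniformly at random, and put $v=v^b$ and $R=\Theta^{(t)}-v\otimes M_b$.
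3. Set $\Theta^{(t+1)}=R+v\otimes M$, where $M$ minimizes

$$\tfrac12\operatorname{tr}\Big(M^2\sum_kv_k^2A_k\Big)+\operatorname{tr}\Big(M\sum_kv_k\nabla_kf(R)\Big)+\lambda\|Dv\|_1N(M).$$

Step 3 minimizes (4) in $M_b$. For the lasso it has the form of the subproblems solved in [20].

For the all-pairs lasso, Step 1 is a sort. If one entry takes the ordered values $\theta_{(1)}\le\dots\le\theta_{(K)}$ in the $K$ networks, then

$$\theta=\frac{\theta_{(1)}+\theta_{(K)}}2\,\mathbf 1+\sum_{i<K}\frac{\theta_{(i+1)}-\theta_{(i)}}2\,s^i$$

is tight, where $s^i$ equals $-1$ on the $i$ smallest values and $+1$ elsewhere. For $K=2$ this returns $S$ and $\Delta$.

## 3. Theoretical results

### 3.1. Existence of cross variables

The penalty $P$ is a norm on $\mathbb S^K/\mathcal Z$. Let $\mathbb B$ be its unit ball. We repeatedly use the following criterion. A unit vector $z$ of a normed space is an extreme point of the unit ball if and only if

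$$z=z'+z''\ \text{ and }\ \|z\|=\|z'\|+\|z''\|\quad\text{imply}\quad z'\in\mathbb Rz.\tag{6}$$

**Lemma 1.** *Let $\mathcal V$ be a finite family of blocks, or the family of all lines. Let $\mathcal C$ be the image of $\bigcup_{V\in\mathcal V}V\otimes\mathbb S$ in $\mathbb S^K/\mathcal Z$. If $\mathcal C$ misses an extreme point of $\mathbb B$, then for every small $\lambda$ the null estimate is a trap on a nonempty open set of data $(A_k)$.*

*Proof.* The cone $\mathcal C$ is closed, being a finite union of subspaces or the set of tensors of rank at most one. The convex hull of $\mathcal C\cap\mathbb B$ is therefore compact. It contains $0$ and misses the extreme point, say $z$. Hence some linear functional $\ell$ satisfies

$$\max_{\mathcal C\cap\mathbb B}\ell<1<\ell(z).\tag{7}$$

Write $\ell=-\langle G,\cdot\rangle$ with $G\perp\mathcal Z$, and take $A_k=I+\lambda G_k$, which is positive definite for small $\lambda$. Then

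$$F(\mathbf 1\otimes I+H)-F(\mathbf 1\otimes I)=\lambda\{\langle G,H\rangle+P(H)\}+\tfrac12\|H\|_A^2.\tag{8}$$

So $\mathbf 1\otimes I$ is the null estimate. By (7), expression (8) is nonnegative on each $V\otimes\mathbb S$, and negative at small positive multiples of a representative of $z$.

For nearby data, the gradient of $f$ at the null estimate is still orthogonal to $\mathcal Z$ and is close to $\lambda G$. The strict inequalities (7) persist, and the same argument applies. □

A *circuit* of $D$ is a minimal linearly dependent set of rows. Let $c(D)$ be the largest size of a circuit, with $c(D)=0$ if there is none. For a fusion graph this is the length of the longest cycle.

A norm is of *lasso type* if it is the $\ell_1$ norm of the coordinates in some basis. *Hanner norms* are defined recursively. Every norm on a line is one, and if $N_1,N_2$ are Hanner norms on $X_1,X_2$, so are $N_1+N_2$ and $\max(N_1,N_2)$ on $X_1\oplus X_2$. Hanner norms are polyhedral, and their duals are Hanner norms.

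**Theorem 1.** *The following statements are equivalent.*

*(a) Some family of lines, finite or infinite, is trap-free.*

*(b) Every $\Theta$ has a tight decomposition.*

*(c) The standard system is a system of cross directions.*

*(d) Either $c(D)\le2$, or $c(D)=3$ and $N$ is a Hanner norm, or $N$ is of lasso type.*

*Proof.* (a)⇒(b). The family of all lines is trap-free. By Lemma 1, every extreme point of $\mathbb B$ is represented by some $v\otimes M$. If $P(\Theta)>0$, write $\Theta/P(\Theta)$ as a convex combination of extreme points. This gives a tight decomposition up to an element of $\mathcal Z$. Elements of $\mathcal Z$ are sums of terms $v\otimes M$ with $Dv=0$, which add nothing to (2).

(b)⇒(c). Since a polytope is the convex hull of its vertices, each $v$ can be written as $\sum_bt_bv^b$ in the standard system with $\sum_b|t_b|\|Dv^b\|_1\le\|Dv\|_1$. Substitute these expressions into a tight decomposition and collect terms. The right side of (2) does not increase, so the result is tight.

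(c)⇒(a). Suppose $\Theta$ minimizes $F$ along each standard direction, and let $(M_b)$ be a tight decomposition of it. By (2), $\tilde F$ dominates $F$, with equality at $(M_b)$. Hence $(M_b)$ minimizes $\tilde F$ in each variable separately. The subdifferential of a separable sum is the product of the subdifferentials, so $(M_b)$ minimizes $\tilde F$. Thus $F(\Theta)=\min\tilde F=\min F$.

The equivalence of (b) and (d) is proved in Appendix A.2. □

In particular, separability is necessary as well as sufficient, provided redundant variables are allowed. The weights of the fusion graph play no role.

### 3.2. Number and size of the blocks

The standard system cannot be shortened, and choosing directions adaptively does not remove the dependence on $\beta(D)$.

**Theorem 2.** *Suppose the statements of Theorem 1 hold.*

*(a) The smallest trap-free family of lines has $\beta(D)+\dim\ker D$ members.*

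*(b) Let $N=\|\cdot\|_1$ and $p\ge\beta(D)$. There are data for which any $t$ exact minimizations along lines, starting from the null estimate, leave at least the fraction $1-t/\beta(D)$ of the initial gap $F-\min F$. This holds even if the lines are chosen with full knowledge of the data.*

*Proof.* (a) The standard system attains the bound. Conversely, let $\mathcal V$ be a finite trap-free family of lines. Take $u$ satisfying (5) with $\|Du\|_1=1$, and an extreme point $M$ of the unit ball of $N$.

Suppose $u\otimes M=\Theta'+\Theta''$ with $P$ additive. Then $\Theta'(d^j)=0$ whenever $\langle d^j,u\rangle=0$. Applying (5) to each entry gives $\Theta'\equiv u\otimes M'$ modulo $\mathcal Z$, with $N(M)=N(M')+N(M-M')$. Hence $M'\in\mathbb RM$, and $u\otimes M$ is extreme by (6). By Lemma 1, some line of $\mathcal V$ is parallel to $u$ modulo $\ker D$. This accounts for $\beta(D)$ lines outside $\ker D$.

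The lines of $\mathcal V$ inside $\ker D$ must span it. Otherwise, take $0\ne g\in\ker D$ orthogonal to them, and use $G=\varepsilon g\otimes I$ in (8). For small $\varepsilon$, expression (8) is nonnegative along each of the finitely many lines. It is negative at $H=-sg\otimes I$ for small $s>0$, so there is a trap.

(b) Let $\pm u^i$, $i\le\beta(D)$, be the vertices of the unit ball $\mathbb U$ of $\|Dv\|_1$. Choose functionals $\ell_i$ whose maximum on $\mathbb U$ equals $1$ and is attained only at $u^i$. Fix $\varepsilon_0>0$ so small that the caps

$$\pm\{v\in\mathbb U:(1+\varepsilon_0)\ell_i(v)>1\}$$

are pairwise disjoint. For $\varepsilon_i\in[0,\varepsilon_0]$, define $g^i$ by $\langle g^i,v\rangle=-(1+\varepsilon_i)\ell_i(v)$. Fix a small $\lambda$ and take

$$A_k=I+\lambda\operatorname{diag}(g^1_k,\dots,g_k^{\beta(D)},0,\dots,0).$$

Now $F$ is a sum of separate functions of the matrix entries. At the null estimate $\mathbf 1\otimes I$, only the first $\beta(D)$ diagonal entries contribute to the gap. The $i$th contribution is continuous in $\varepsilon_i$ and vanishes only at $\varepsilon_i=0$. We can therefore make all contributions equal and positive.

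By (8), an update along $v$ moves entry $(i,i)$ from its initial value only if $Dv\ne0$ and $v/\|Dv\|_1$ lies in the $i$th pair of caps. So each update moves at most one entry for the first time. □

When cross variables do not exist, one may try to update a few matrices at a time. For a norm that is not polyhedral, this does not help.

**Theorem 3.** *Consider the all-pairs penalty.*

*(a) If $N$ is polyhedral, then for every $K$ there is a finite trap-free family of blocks of dimension at most $\dim\mathbb S$.*

*(b) Otherwise, let $q\ge2$ be the least dimension of a subspace containing infinitely many extreme points of the unit ball of $N$. Every finite trap-free family contains a block $V$ with*

$$\dim(V+\mathbb R\mathbf 1)\ge2+(q-1)\Big\lfloor\frac{K-2}{q-1}\Big\rfloor\ge K-q+2.$$

The proof is in Appendix A.3. The group lasso on disjoint groups has $q=2$ as soon as one group contains two free entries. Some block must then satisfy $V+\mathbb R\mathbf 1=\mathbb R^K$, which means that it updates all the differences together. The nuclear norm has $q\le3$ for $p\ge2$, because the matrices $uu^{\mathrm T}$ with $u$ in a plane span three dimensions.

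### 3.3. Rate of convergence

Let $\kappa=\max_k\lambda_{\max}(A_k)/\min_k\lambda_{\min}(A_k)$. Let $\tau\le\kappa$ be the least number such that $A_k\preceq\tau A_l$ for all $k,l$. Thus $\tau$ measures how much the matrices differ, however ill-conditioned they are.

**Theorem 4.** *Suppose the statements of Theorem 1 hold, and let $B$ be the size of the standard system. For every $\lambda$, Algorithm 1 satisfies*

$$\mathbb E\,F(\Theta^{(t)})-F(\hat\Theta)\le\Big(1-\frac1{BC}\Big)^t\big\{F(\Theta^{(0)})-F(\hat\Theta)\big\}.$$

*We may take $C=C_D\tau$ if $c(D)\le2$, $C=C_D\kappa$ if $N=\|\cdot\|_1$, and $C=C_{D,N}\kappa$ otherwise. The constant $C_D$ depends only on $D$ and the standard system, and in particular not on $p$.*

*Proof.* Let $\Theta$ be the current point, $(M'_b)$ its tight decomposition, and $H=\hat\Theta-\Theta$. We claim that $\hat\Theta$ has a tight decomposition $(M'_b+E_b)$ with

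$$\sum_b\|v^b\otimes E_b\|_A^2\le C\|H\|_A^2,\qquad C\ge1.\tag{9}$$

If $c(D)\le2$, the rows are independent after parallel ones are merged, so the standard system is a basis. Each $E_b$ is then a fixed linear combination of the $H_l$. Inequality (9) follows from Cauchy–Schwarz and $\operatorname{tr}(H_l^2A_k)\le\tau\operatorname{tr}(H_l^2A_l)$.

In the other cases $N$ is polyhedral. The tight decompositions of $\hat\Theta$ form the nonempty polyhedron

$$\sum_bv^b\otimes M_b=\hat\Theta,\qquad\sum_b\|Dv^b\|_1N(M_b)\le P(\hat\Theta),$$

whose constraint matrix does not depend on the data. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by the constraint violation, times a constant depending only on that matrix. The violation of $(M'_b)$ is at most a constant times $\|H\|_F$, which gives (9). For $N=\|\cdot\|_1$, tightness is an entrywise property, so we can apply the bound for $p=1$ to each entry.

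We finish with the usual averaging argument [15]. For $s\in[0,1]$, let $\phi_b(s)$ be the value of $\tilde F$ after $M'_b$ alone is replaced by $M'_b+sE_b$. Convexity of $N$, tightness and (9) give

$$\begin{aligned}\sum_b\{\phi_b(s)-F(\Theta)\}&\le s\{\langle\nabla f(\Theta),H\rangle+\lambda P(\hat\Theta)-\lambda P(\Theta)\}+\tfrac12Cs^2\|H\|_A^2\\&=s\{F(\hat\Theta)-F(\Theta)\}-\tfrac12s(1-Cs)\|H\|_A^2.\end{aligned}$$

If $b$ is drawn, the next value of $F$ is at most $\phi_b(s)$. Take $s=1/C$ and average over $b$. □

The speed of the two-network iteration was left open in [20]. It has a short and sharp answer. Put $A_\pm=A_2\pm A_1$ and $\|M\|_+^2=\operatorname{tr}(M^2A_+)$.

**Proposition 1.** *For $K=2$ and any $N$ and $\lambda$, exact alternating minimization in $S$ and $\Delta$ satisfies*

$$\|\Delta^{(t+1)}-\hat\Delta\|_+\le\Big(\frac{\tau-1}{\tau+1}\Big)^2\|\Delta^{(t)}-\hat\Delta\|_+.$$

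*If $N=\|\cdot\|_1$ and $\hat\Delta$ has no zero entry, equality holds at every step for some $\Delta^{(0)}\ne\hat\Delta$.*

*Proof.* Let $\gamma=(\tau-1)/(\tau+1)$, $\Gamma_\pm M=(A_\pm M+MA_\pm)/2$ and $T=\Gamma_+^{-1}\Gamma_-$. The operator $T$ is self-adjoint for $\|\cdot\|_+$. Its norm is at most $\gamma$, since $-\gamma A_+\preceq A_-\preceq\gamma A_+$. Moreover,

$$f=\tfrac12\|S\|_+^2+\tfrac12\|\Delta\|_+^2+\langle S,T\Delta\rangle_+-2\operatorname{tr}S.$$

Hence $S^{(t+1)}-\hat S=-T(\Delta^{(t)}-\hat\Delta)$, and $\Delta^{(t+1)}$ is the image of $-TS^{(t+1)}$ under a proximal map for $\|\cdot\|_+$. Proximal maps are nonexpansive, which proves the bound.

Under the last hypothesis, this map is a translation near $-T\hat S$. By minimality of $\tau$, there is $u\neq0$ with $A_-u=\pm\gamma A_+u$, so $T(uu^{\mathrm T})=\pm\gamma uu^{\mathrm T}$. Take $\Delta^{(0)}=\hat\Delta+\varepsilon uu^{\mathrm T}$ with $\varepsilon$ small. □

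## 4. Examples

**Example 1: Maximum norms on groups.** Let $N(M)=\sum_g\max_{(i,j)\in g}|M_{ij}|$, where the groups partition the entries with $i\le j$. This is a Hanner norm. For three networks, the directions $\mathbf 1,e_1,e_2,e_3$ give

$$\sum_{k<l}N(\Theta_k-\Theta_l)=2\min_S\sum_kN(\Theta_k-S).$$

The cross variables are a common network and three deviations from it. If some group has three or more entries, the unit ball has more than $2\dim\mathbb S$ vertices, so $N$ is not of lasso type. Cross variables then cease to exist when a fourth network joins the all-pairs penalty.

**Example 2: An explicit trap.** Take $K=3$, $p\ge2$, unit weights on all pairs, and the Frobenius norm. Let $G_1,G_2,G_3$ have sum zero and common norm $r\in(\sqrt3,2)$. Put $A_k=I+\lambda G_k$ with $\lambda\le1/2$.

The inequality $\|G(v)\|_F\le\|Dv\|_1$ holds in the vertex directions $v=e_k$, hence for all $v$. By (8), no update along a line improves the pooled estimate. However,

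$$\langle G,-G\rangle+P(-G)=-3r^2+3\sqrt3\,r<0,$$

so the pooled estimate is not optimal. An algorithm that starts at zero and first updates the common part, as in [20], stops there and reports no difference between the networks. By the openness argument in Lemma 1, this happens with probability tending to one for growing samples from $\mathcal N(0,A_k)$, without a ridge term.

**Example 3: Positivity constraints.** Zhang and Zou [23] impose a lower bound on the eigenvalues of their estimator, whereas Wu et al. [20] impose none. Such a bound would create traps even for two networks and the lasso.

Take $p\ge2$ and $D=(-1,1)$, and require $\Theta_1,\Theta_2\succeq\varepsilon I$. Put $J=e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T}$ and $A_{1,2}=(I\pm2\lambda J)/\varepsilon$, with $\lambda<1/2$. At $(\varepsilon I,\varepsilon I)$, the feasible increments are $H_1,H_2\succeq0$. With $E=H_1-H_2$, the first-order change of $F$ is $\lambda(4E_{12}+\|E\|_1)$.

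For a feasible increment $v\otimes M$, the matrix $E$ is semidefinite. Then $2|E_{12}|\le|E_{11}|+|E_{22}|$, and the change is nonnegative. For $H_1=s(I-J)$ and $H_2=sI$, the change is $-2\lambda s$. The point is therefore a trap for all lines.

## 5. Discussion

Cross variables are available for every norm when the fusion graph is a tree. Once the graph has a cycle of length at least four, their existence characterizes the lasso.

Theorems 1, 2(a) and 3 use only that the loss is smooth and strictly convex, and that its gradient at $\mathbf 1\otimes I$ is $(A_k-I)_k$. They therefore also hold for the Gaussian loss $\sum_k\{\operatorname{tr}(A_k\Theta_k)-\log\det\Theta_k\}$ with the penalty (1).

The lower bounds concern schemes that apply the same combinations of networks to all matrix entries. They do not restrict primal–dual methods or updates of one entry across all networks. Penalties that use different norms for different contrasts are not covered, and we leave their classification open.

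## Appendix

The equivalence of (b) and (d) in Theorem 1 is proved in three steps.

1. Tight decompositions on a circuit force an intersection property of the dual balls.
2. Hanner norms admit tight decompositions on any plane of contrasts.
3. If $c(D)\le3$, the contrasts split into independent lines and planes.

### A.1. Intersections of balls and planes of contrasts

A normed space has the *$n$.2 intersection property* if any $n$ pairwise intersecting closed balls have a common point. We use two published results for finite-dimensional real spaces.

* The 3.2 intersection property holds if and only if the norm is a Hanner norm (Hansen and Lima [10]).
* The 4.2 intersection property holds if and only if the space is isometric to some $\ell_\infty^d$ (Hanner [9], Lindenstrauss [13]).

The next lemma follows the duality used by Lima [12].

**Lemma 2.** *If every $\Theta$ has a tight decomposition and $D$ has a circuit of size $n$, then the dual norm $N^*$ has the $n$.2 intersection property.*

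*Proof.* Write the circuit as $\sum_{j\le n}\alpha_jd^j=0$, with all $\alpha_j\ne0$. Suppose the $N^*$-balls with centres $Z_j$ and radii $r_j$ meet pairwise but have no common point. Separating their product from the diagonal of $\mathbb S^n$ gives matrices $H_j$ with

$$\sum_jH_j=0,\qquad\sum_j\langle Z_j,H_j\rangle>\sum_jr_jN(H_j).\tag{A.1}$$

Since $d^1,\dots,d^{n-1}$ are independent, there is $\Theta$ with $\alpha_j\Theta(d^j)=H_j$ for $j<n$, and hence also for $j=n$. Take a tight decomposition of $\Theta$ and set $u_{jb}=\alpha_j\langle d^j,v^b\rangle$. By (3),

$$H_j=\sum_bu_{jb}M_b,\qquad\sum_ju_{jb}=0,\qquad N(H_j)=\sum_b|u_{jb}|N(M_b).$$

For fixed $b$, the real intervals with centres $\langle Z_j,M_b\rangle$ and radii $r_jN(M_b)$ meet pairwise. They therefore share a point $t_b$. Consequently,

$$\sum_j\langle Z_j,H_j\rangle=\sum_{b,j}u_{jb}\big(\langle Z_j,M_b\rangle-t_b\big)\le\sum_{b,j}|u_{jb}|r_jN(M_b)=\sum_jr_jN(H_j),$$

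which contradicts (A.1). □

A centrally symmetric polygon is a Minkowski sum of segments. Taking support functions shows that

$$\text{every polyhedral seminorm on a plane has the form }\textstyle\sum_b|\ell_b|\tag{A.2}$$

for finitely many linear functionals $\ell_b$.

**Lemma 3.** *Let $N$ be a Hanner norm on $X$, let $R$ be a plane, and let $x:R\to X$ be linear. Suppose finitely many functionals $\ell_b\in R^*$ satisfy $N(x(d))\le\sum_b|\ell_b(d)|$ for all $d\in R$. Then $x(d)=\sum_b\ell_b(d)M_b$ for some $M_b$ with $N(M_b)\le1$.*

*Proof.* We first prove a signed form of Blackwell's comparison theorem for dichotomies [1]. If finitely many $u_a\in R^*$ satisfy $\sum_a|u_a|\le\sum_b|\ell_b|$ pointwise, then

$$u_a=\sum_b\gamma_{ab}\ell_b\quad\text{with}\quad\sum_a|\gamma_{ab}|\le1\ \text{ for every }b.\tag{A.3}$$

The tuples of the form (A.3) make up a compact convex set. Its support function at a tuple $(y_a)$ of points of $R$ is $\sum_b\psi(\ell_b)$, where $\psi(\ell)=\max_a|\ell(y_a)|$. By (A.2), applied to $R^*$, we have $\psi(\ell)=\sum_c|\ell(z_c)|$ for some $z_c\in R$. Hence

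$$\sum_au_a(y_a)\le\sum_a\psi(u_a)=\sum_{c,a}|u_a(z_c)|\le\sum_{c,b}|\ell_b(z_c)|=\sum_b\psi(\ell_b).$$

This proves (A.3).

Now use induction on $\dim X$. Dimension one is (A.3) with a single index $a$. Otherwise write $X=X_1\oplus X_2$ and $x=(x_1,x_2)$. If $N=\max(N_1,N_2)$, apply the induction hypothesis to both components with the same $\ell_b$.

If $N=N_1+N_2$, use (A.2) to write $N_i(x_i(d))=\sum_{a\in I_i}|u_a(d)|$, with $I_1$ and $I_2$ disjoint. By induction, $x_i(d)=\sum_{a\in I_i}u_a(d)E_a$, where $E_a\in X_i$ and $N(E_a)\le1$. Apply (A.3) to all $a\in I_1\cup I_2$, and put $M_b=\sum_a\gamma_{ab}E_a$. □

### A.2. Completion of the proof of Theorem 1

(b)⇒(d). If $c(D)=3$, Lemma 2 shows that $N^*$ is a Hanner norm, and hence so is $N$. If $c(D)\ge4$, Lemma 2 gives the 4.2 intersection property, since balls may be repeated. Then $N^*$ is an $\ell_\infty$ norm, and $N$ is of lasso type.

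(d)⇒(b). If $N$ is the $\ell_1$ norm in a basis $(E_i)$, the coordinate expansion $\Theta=\sum_i\theta^i\otimes E_i$ is tight.

Suppose now that $c(D)\le3$. Choose a basis of the row space among the rows. Every other row is a combination of at most two basis rows. Suppose two rows were

$$d=\alpha_1d^1+\alpha_2d^2,\qquad d'=\alpha_3d^2+\alpha_4d^3,$$

with distinct basis rows $d^1,d^2,d^3$ and nonzero coefficients. Then $d,d',d^1,d^3$ would have rank three, and their unique linear relation would involve all four. This contradicts $c(D)\le3$.

The pairs of basis rows that occur are therefore equal or disjoint. It follows that

$$\mathbb R^K=R_0\oplus R_1\oplus\dots\oplus R_s,$$

where every row lies in one of $R_1,\dots,R_s$, and each of these is a line or a plane. Planes occur only if $c(D)=3$.

Regard $\Theta$ as the linear map $d\mapsto\Theta(d)$, and write each of its restrictions in the form $\sum_b\ell_b(d)M_b$. On $R_0$, use any such expression. On a line, use a single term. On a plane, use (A.2) to write $N(\Theta(d))=\sum_b|\ell_b(d)|$, and take $M_b$ from Lemma 3. Then

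$$N(\Theta(d))\le\sum_b|\ell_b(d)|N(M_b)\le\sum_b|\ell_b(d)|=N(\Theta(d))$$

throughout that plane.

Extend each $\ell_b$ by zero on the other summands, and write it as $\langle\cdot,v^b\rangle$. Together the terms give a decomposition of $\Theta$. A row in $R_i$ sees only the terms belonging to $R_i$, so (3) holds. □

### A.3. Proof of Theorem 3

(a) The ball $\mathbb B$ is a polytope. Let $z_1,\dots,z_L$ represent its vertices. Each $z_i$ lies in $V_i\otimes\mathbb S$ for some $V_i$ of dimension at most $\dim\mathbb S$. Moreover,

$$P(\Theta)=\min\Big\{\sum_i|t_i|:\ \Theta=\mathbf 1\otimes S+\sum_it_iz_i\Big\}.$$

This representation is separable. The argument for (c)⇒(a) in Theorem 1 shows that $\mathbb R\mathbf 1,V_1,\dots,V_L$ form a trap-free family.

(b) We construct a configuration of $K$ points that is determined, up to translation and scale, by the directions of its edges, as in the theory of parallel redrawings [19].

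Let $W\subseteq\mathbb S$ have dimension $q$ and contain infinitely many extreme points of the unit ball of $N$. By minimality of $q$, each proper subspace of $W$ contains only finitely many of them. We can thus always choose one in $W$ outside finitely many given proper subspaces.

Put $h=\lfloor(K-2)/(q-1)\rfloor$ and $K_0=2+h(q-1)$. Suppose that $\dim(V+\mathbb R\mathbf 1)<K_0$ for every block $V$ of a finite family. For each $V$, choose a nonzero vector $c^V$ that is supported on the first $K_0$ coordinates and orthogonal to $V+\mathbb R\mathbf 1$. Every element of $V\otimes\mathbb S+\mathcal Z$ vanishes at $c^V$. By Lemma 1, it suffices to find a multiple $\Theta$ of an extreme point of $\mathbb B$ with $\Theta(c^V)\ne0$ for all $V$.

*Construction.* Choose an extreme point $E_0\in W$. Set $\Theta_1=0$, $\Theta_2=E_0$, and $\Theta_k=0$ for $k>K_0$. Divide the indices $3,\dots,K_0$ into $h$ groups of size $q-1$, and treat the groups in order.

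For the current group, let $Y_V\in W$ be the contribution to $\Theta(c^V)$ of the points already placed. Choose extreme points $E_1,\dots,E_q\in W$ such that

1. any $q$ of $E_0,E_1,\dots,E_q$ are linearly independent;
2. $Y_V,E_1,\dots,E_{q-1}$ are linearly independent whenever $Y_V\ne0$.

Choosing them one after another only requires avoiding finitely many proper subspaces of $W$. By the first condition, $E_0=\sum_{i=1}^qa_iE_i$ with all $a_i\ne0$. Place the points of the group at the partial sums

$$a_1E_1+\dots+a_jE_j,\qquad j=1,\dots,q-1.$$

They are the interior vertices of a path from $\Theta_1$ to $\Theta_2$.

*Nonvanishing.* If $c^V$ is supported on $\{1,2\}$, then $c^V\perp\mathbf 1$ gives $\Theta(c^V)=c_2^VE_0\ne0$. Otherwise, consider the last group on which $c^V$ is not zero. The partial sums are independent, so this group contributes a nonzero element of $\operatorname{span}(E_1,\dots,E_{q-1})$. By the second condition, $Y_V$ cannot cancel it. Thus $\Theta(c^V)\ne0$.

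*Extremality.* Let $\Theta=\Theta'+\Theta''$ with $P$ additive. Then $N$ is additive on every pairwise difference. In particular, $\Theta'_k=\Theta'_1$ for $k>K_0$. By (6), $\Theta'_2-\Theta'_1=sE_0$ for some $s$, and the increments of $\Theta'$ along each path have the form $s_ia_iE_i$. Summing along the path gives

$$\sum_is_ia_iE_i=s\sum_ia_iE_i,$$

so every $s_i$ equals $s$. Hence $\Theta'\equiv s\Theta$ modulo $\mathcal Z$, and $\Theta/P(\Theta)$ is extreme by (6). □
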